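# A compact extended formulation for the tree inequalities of the edge-weighted clique problem, and the cost of symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tree inequalities for the polytope of cliques with at most $b$ nodes in a complete graph on $p$ nodes. Their separation problem is shown to be strongly NP-hard, which answers a question of Park, Lee and Park. Nevertheless, we construct a linear program of polynomial size that implies all of them. For the minimum cut around a set of at most $b$ nodes containing a given root, with nonnegative weights, this program has integrality gap $O(\log p)$.

The construction treats the nodes asymmetrically, and this is unavoidable. For $b=\lfloor p/2\rfloor$, a symmetric formulation of size $m$ has gap $\Omega(p/\log m)$ if it is linear and $\Omega(p/\log^2m)$ if it is semidefinite. To imply all tree inequalities, it needs size $2^{\Omega(p)}$ and $2^{\Omega(\sqrt p)}$, respectively.

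*Keywords:* Integer programming; Extended formulation; Tree inequality; Symmetry; Sorting network

## 1. Introduction

Let $G=(V,E)$ be a complete graph on $p$ nodes with weights on its nodes and edges, and let $1\le b<p$. The *weighted maximal $b$-clique problem* asks for a heaviest clique with at most $b$ nodes. Park et al., 1996, studied the formulation

$$\max\ \sum_{i\in V}w_ix_i+\sum_{e\in E}c_ey_e$$

$$\text{s.t.}\quad\sum_{i\in V}x_i\le b,\tag{1}$$

$$0\le y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad x_i+x_j-y_{ij}\le1\quad\text{for all }(i,j)\in E,\tag{2}$$

with $x$ binary. The convex hull of its solutions is denoted by $\mathrm{ECP}_b$.

Their cutting-plane algorithm uses one class of exponential size, the *tree inequalities*. They separated this class heuristically and left the complexity of separation open. They also showed that a few additional variables can replace large classes of facets. It is therefore natural to ask whether additional variables can replace the tree inequalities too.

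We measure the strength of a formulation on the *rooted $b$-cut problem*. Given a node $s$ and weights $c\ge0$, it asks for a set $S\ni s$ with $|S|\le b$ that minimizes the weight of the edges leaving $S$. This is the problem

$$\min\Big\{\sum_{(i,j)\in E}c_{ij}(x_i+x_j-2y_{ij})\ \Big|\ (x,y)\in\mathrm{ECP}_b,\ x_s=1\Big\}.\tag{3}$$

Put $n=\min(b,p-b)$. We prove the following results.

1. Separation of the tree inequalities is strongly NP-hard when $b$ is part of the input.
2. One linear program of size $p^{O(1)}$, depending only on $p$ and $b$, implies all tree inequalities and the larger class of knapsack tree inequalities.
3. This program has integrality gap $O(\log p)$ for the rooted $b$-cut problem.
4. Every formulation of size $m$ that is symmetric under permutations of the nodes has gap $\Omega(n/\log m)$ if it is linear, and $\Omega(n/\log^2m)$ if it is semidefinite.

In particular, for $b=\lfloor p/2\rfloor$, a polynomial-size linear program has a logarithmic gap while $p^{0.49}$ levels of the Lasserre hierarchy leave a polynomial gap. We obtain the same separation for the min-cut clustering problem of Johnson et al., 1993, with unit node sizes.

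The role of symmetry has been a basic question since Yannakakis, 1991, who expected that giving it up would not help much. Kaibel et al., 2012, found matching and cycle polytopes with polynomial formulations whose symmetric formulations need size $p^{\Omega(\log p)}$. Exponential separations are known in other settings. Fawzi et al., 2015, obtained one for the parity polytope under a group that includes sign changes. Atserias et al., 2021, treated linear programs that decide graph properties.

For approximating constraint satisfaction problems, on the other hand, polynomial-size formulations are no stronger than constant levels of the symmetric Sherali–Adams and Lasserre hierarchies (Chan et al., 2016; Lee et al., 2015; see also Kothari and Lin, 2026). Our results show that this principle fails for a cut problem with one cardinality constraint. We know of no earlier separation of this size for the approximation of a natural graph problem.

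The ratio $O(\log p)$ is not a new algorithmic guarantee. It follows from the decompositions of Räcke, 2008, and Lee, 2019, obtained $O(\log b)$ for clustering. What is new is that it is attained by one compact relaxation, chosen before the weights are known.

The paper is organized as follows. Section 2 recalls the inequalities, and Section 3 settles their separation problem. The formulation is constructed in Section 4, and its gap is bounded in Section 5. Section 6 compares it with symmetric formulations. Section 7 contains concluding remarks.

We close this section with some notation. The set of edges with exactly one end in $S$ is $\delta(S)$. BQP is the boolean quadric polytope, the convex hull of the binary solutions of Eq. (2). For an edge $e$ directed from $i$ to $j$, put

$$q_e=x_i-y_{ij}.$$

Eq. (2) gives $q_e\ge0$ and $q_e\ge x_i-x_j$. We write $(a)_k=a(a-1)\cdots(a-k+1)$. Logarithms have base 2.

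## 2. Previous study on the tree inequalities

The tree inequalities were introduced by Johnson et al., 1993. Park et al., 1996, proved the following.

**Theorem 2.1.** *Let $3\le b<p$.*

1. (Tree Inequality) *Let $T$ be a tree with $b+1$ nodes. The inequality*
$$\sum_{e\in E(T)}y_e\le\sum_{i\in V(T)}(\deg_T(i)-1)x_i\tag{4}$$
*is valid for $\mathrm{ECP}_b$. It is facet-defining unless $T$ is a star and $b<p-1$.*
2. (Star Inequality) *For each $s\in V$, the inequality $\sum_{e\in\delta(s)}y_e\le(b-1)x_s$ is facet-defining.*

Both classes belong to one larger class. Let $T$ be a tree with $b+D$ nodes, where $D\ge1$. Choose a root $s$ and direct all edges away from it. Let $T_e$ be the set of nodes below the edge $e$. The *knapsack tree inequality* is

$$\sum_{e\in E(T)}\min(D,|T_e|)\,q_e\ \ge\ Dx_s.\tag{5}$$

This is the form, for a single cluster, of inequalities given for graph partitioning by Ferreira et al., 1996; see also Armbruster et al., 2008.

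In $T$, the root has $\deg_T(s)$ outgoing edges and every other node $i$ has $\deg_T(i)-1$. Hence Eq. (5) with $D=1$ is Eq. (4). If $T$ is the spanning star with center $s$, then Eq. (5) is the star inequality.

## 3. Separation of the tree inequalities

A cutting-plane algorithm only meets points that satisfy its initial constraints. We prove hardness for such points, and even for points that satisfy every valid inequality of BQP.

**Theorem 3.1.** *Given $b$ and a rational point $(x,y)$, deciding whether some tree inequality is violated is strongly NP-complete. This remains true for points of BQP that satisfy Eq. (1) and all star inequalities.*

**Proof.** A violated tree is a certificate. For hardness we use the $k$-cardinality tree problem, which is strongly NP-hard (Fischetti et al., 1994; Ravi et al., 1996). An instance is a complete graph on a set $X$ of $t$ nodes with integer lengths $0\le\ell_e\le M$. It asks whether some tree with $k$ nodes has length less than a given integer $B$. We may assume $M\ge1$, $3\le k\le t$ and $0\le B\le M(k-1)$.

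Let $V=X\cup\{v_1,\dots,v_{8t}\}$ and $b=8t+k-1$. Define

$$\alpha=\frac1{4t},\qquad\eta=\frac1{16t},\qquad\rho_e=\frac{M-\ell_e}{Mt^2},$$

$$B'=\alpha\Big(k-1-\frac{M(k-1)-B}{Mt^2}\Big),\qquad\beta=1-(8t-1)\eta-\alpha-B'.$$

Then $\alpha\le B'\le\alpha(k-1)$, $\beta\ge1/4$ and $\sum_e\rho_e\le1/2$. Choose a random set $U$ as follows.

- For each $1\le i<8t$, take $U=\{v_{i+1},\dots,v_{8t}\}$ with probability $\eta$.
- Take $U=X$ with probability $\beta$.
- With probability $2\alpha$, take a random subset of $X$. First select at most one edge within $X$, the edge $e$ having probability $\rho_e$. Then decide membership by independent fair coins, except that the ends of the selected edge share one coin.
- Otherwise take $U=\emptyset$.

The first three cases have total probability $1+\alpha-B'\le1$. Let $d_{ij}$ be the probability that $U$ separates $i$ and $j$. For $a\in X$ and for edges $e$ within $X$,

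$$d_{v_iv_j}=|i-j|\eta,\qquad d_{av_i}=\alpha+\beta+(i-1)\eta,\qquad d_e=\alpha(1-\rho_e)\in[\eta,\alpha].$$

Let $(x,y)$ be the expected incidence vector of a set that equals $U$ or $V\setminus U$ with equal probability. This point lies in BQP, and

$$x_i=1/2,\qquad y_e=(1-d_e)/2,\qquad q_e=d_e/2.$$

Eq. (1) holds because $9t/2\le b$. The star inequality at $s$ reads $\sum_jd_{sj}\ge p-b=t-k+1$. The sum is at least $\eta(8t)^2/4=t$ if $s\notin X$, and at least $8t\beta\ge2t$ if $s\in X$. So all star inequalities hold.

By Eq. (5), a tree inequality is violated exactly when its tree has $d$-length less than 1. Let $L^*$ be the least $d$-length of a tree with $k$ nodes in $X$. The given instance has answer yes exactly when $L^*<B'$.

Consider a minimum spanning tree on any $b+1$ nodes. Some $j\ge k$ of these lie in $X$. Edges within $X$ are shorter than edges leaving $X$, so the tree contains a spanning tree of these $j$ nodes. Deleting leaves shows that this part has length at least $L^*+(j-k)\eta$. The other $8t+k-j$ edges have length at least $\eta$ each, and one of them leaves $X$. The total length is therefore at least

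$$L^*+\alpha+\beta+(8t-1)\eta=1+L^*-B'.$$

Equality is attained by joining the path $v_1,\dots,v_{8t}$, at $v_1$, to an optimal tree in $X$. Thus a tree inequality is violated exactly when $L^*<B'$. All coordinates have a common denominator polynomial in $t$ and $M$. □

## 4. A compact extended formulation

Theorem 3.1 concerns the set defined by the tree inequalities exactly. It does not exclude a tractable relaxation lying inside that set, and we now construct one.

The use of monotone computation to strengthen a relaxation goes back to Hrubeš, 2012, Bazzi et al., 2018, and Fiorini et al., 2021. For $D=1$, a decomposition as in Proposition 4.2 can be obtained from the procedure of Fiorini et al. applied to a threshold formula. For larger $D$ we must locate $D$ *distinct* nodes outside the clique, and a sorting network provides this. Goemans, 2015, used sorting networks in a different way to describe the permutahedron.

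A sorting network is an acyclic network of wires and comparators. Each comparator has two incoming wires. Its two outgoing wires carry their maximum and their minimum. The output wires $o_1,\dots,o_p$ carry the inputs in nonincreasing order. Ajtai et al., 1983, proved the following result.

**Theorem 4.1.** *A sorting network with $p$ inputs, in which every path meets at most $\Delta=O(\log p)$ comparators, can be constructed in polynomial time.*

### 4.1. The formulation

Let $Q\supseteq\mathrm{ECP}_b$ be given by a system of polynomial size that includes Eqs. (1), (2) and the triangle inequalities

$$y_{ik}+y_{jk}-y_{ij}\le x_k\quad\text{for distinct }i,j,k.\tag{6}$$

For example, $Q$ may include the whole initial formulation of Park et al. and both of their triangle classes. Let

$$C=\{\lambda(1,x,y)\mid\lambda\ge0,\ (x,y)\in Q\}.$$

This cone is described by the homogenized inequalities of $Q$, and its vectors are nonnegative. We regard $x_i$ and $q_e$ as linear functions on it.

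Identify the input wires of the network with $V$, and give every wire $a$ a formal binary variable $z_a$. On an input wire, $z_v=1$ will mean that $v$ is outside the clique.

A path of wires is *complete* if it runs from an input to an output. For a complete path $P$, let $N(P)$ consist of the wires of $P$ and all wires incident with its comparators. There are at most $p2^\Delta$ complete paths, and $|N(P)|\le3\Delta+1$. An assignment $\alpha\in\{0,1\}^{N(P)}$ is *admissible* if

- it obeys every comparator of $P$, and
- it gives the value 1 to the last wire of $P$ whenever that wire is among $o_1,\dots,o_{p-b}$.

Introduce a vector variable $u_I\in\mathbb R^{1+p+|E|}$ for each set $I$ of wires that is contained in some $N(P)$. For a function $f$ on $\{0,1\}^{N(P)}$ with multilinear expansion $\sum_If_I\prod_{a\in I}z_a$, put $u[f]=\sum_If_Iu_I$. This expression is linear in $f$ and does not depend on the choice of $P$. Let $\mathbf 1_\alpha$ be the indicator function of $\alpha$.

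The formulation (SN) consists of the following constraints, for all complete paths $P$ and all $\alpha\in\{0,1\}^{N(P)}$:

$$u[\mathbf 1_\alpha]\in C\ \text{ if $\alpha$ is admissible},\qquad u[\mathbf 1_\alpha]=0\ \text{ otherwise},\tag{7}$$

$$u_\emptyset=(1,x,y),\qquad x_v(u[z_v])=0\quad\text{for all }v\in V.\tag{8}$$

Let $R_b$ be its projection onto $(x,y)$. Writing $f=\sum_\alpha f(\alpha)\mathbf 1_\alpha$ gives the following rule.

(∗) *Let $f$ depend only on $N(P)$. If $f\ge0$ on all admissible assignments, then $u[f]\in C$. If $f=0$ on all of them, then $u[f]=0$.*

### 4.2. The implied inequalities

A feasible clique omits at least $D$ nodes of any set of $b+D$ nodes. The next proposition gives a fractional list of $D$ distinct omitted nodes. One formulation supplies such a list for every set.

**Proposition 4.2.** *Let $(x,y)\in R_b$ and $u=(1,x,y)$. Let $Y\subseteq V$ have $b+D$ nodes, where $D\ge1$. There are vectors $u^{jv}\in C$, for $1\le j\le D$ and $v\in Y$, such that*

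1. *$\sum_{v\in Y}u^{jv}=u$ for each $j$;*
2. *$u-\sum_{j=1}^Du^{jv}\in C$ for each $v$;*
3. *$x_v(u^{jv})=0$ for all $j$ and $v$.*

**Proof.** Run the network with input 0 on $Y$ and input 1 elsewhere. Call a wire *open* if it carries 0 in this run. The open inputs are the nodes of $Y$. There are $p-b-D$ ones, so the outputs

$$g_j=o_{p-b-D+j},\qquad1\le j\le D,$$

are open. They are also among $o_1,\dots,o_{p-b}$.

Consider a comparator with incoming wires $a,a'$, maximum wire $g^+$ and minimum wire $g^-$. If $a$ and $a'$ are both open, then so are $g^+$ and $g^-$. In this case define

$$\tau(a,g^+)=z_a,\quad\tau(a',g^+)=(1-z_a)z_{a'},\quad\tau(a,g^-)=0,\quad\tau(a',g^-)=z_az_{a'}.$$

If exactly one incoming wire, say $a'$, is open, then $g^-$ is the only open outgoing wire. In this case define $\tau(a',g^-)=z_az_{a'}$.

Whenever $z$ obeys the comparator, every open outgoing wire $g$ and every open incoming wire $a$ satisfy

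$$\sum_{\tilde a}z_{\tilde a}\,\tau(\tilde a,g)=z_g,\qquad\sum_{\tilde g}\tau(a,\tilde g)\le1.\tag{9}$$

Here the sums run over the open incoming and the open outgoing wires, respectively.

For a path $\pi=(a_0,\dots,a_k)$ of open wires, let

$$f_\pi=z_{a_0}\prod_{i=1}^k\tau(a_{i-1},a_i).$$

Fix a complete path $P$ containing $\pi$. The function $f_\pi$ depends only on $N(P)$. So do the functions of all extensions of $\pi$ by one open wire at either end. Hence (∗) and Eq. (9) give $u[f_\pi]\in C$ and

$$u[f_\pi]=\sum_au[f_{a\pi}]\quad\text{if $a_0$ is not an input},\tag{10}$$

$$u[f_\pi]-\sum_gu[f_{\pi g}]\in C\quad\text{if $a_k$ is not an output}.\tag{11}$$

Let $u^{jv}$ be the sum of $u[f_\pi]$ over the open paths from $v$ to $g_j$.

By (∗), $u[z_{g_j}]=u$. Starting from the one-wire path $(g_j)$, apply Eq. (10) until all paths begin at inputs. This gives statement 1.

Next start from the path $(v)$, and apply Eq. (11) until all paths end at outputs. The terms for outputs other than $g_1,\dots,g_D$ lie in $C$. Therefore

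$$u[z_v]-\sum_ju^{jv}\in C.\tag{12}$$

Adding $u[1-z_v]\in C$ gives statement 2. Since $x_v$ is nonnegative on $C$, Eqs. (8) and (12) give statement 3. □

**Theorem 4.3.** *The formulation (SN) has size $p^{O(1)}$ and can be constructed from $Q$ in polynomial time. Moreover, $\mathrm{ECP}_b\subseteq R_b\subseteq Q$, and $R_b$ satisfies all knapsack tree inequalities.*

**Proof.** Eq. (7) consists of at most $p2^{4\Delta+1}$ blocks, each of polynomial size. The number of vector variables has the same bound. Rule (∗) with $f=1$ gives $R_b\subseteq Q$.

Let $(x,y)$ be the incidence vector of a feasible clique. Run the network on $z_v=1-x_v$, and put $u_I=(1,x,y)\prod_{a\in I}z_a$. The first $p-b$ outputs equal 1, so this run is admissible on every path. Eqs. (7) and (8) hold, and hence $\mathrm{ECP}_b\subseteq R_b$.

Now let $(x,y)\in R_b$, and let $T$ be a tree with $b+D$ nodes and root $s$. Apply Proposition 4.2 with $Y=V(T)$. Sum the inequalities $q_{ii'}\ge x_i-x_{i'}$ along the path from $s$ to $v$. By statement 3,

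$$x_s(u^{jv})\le\sum_{e:\,v\in T_e}q_e(u^{jv}).$$

Summing over $j$ and $v$ and using statement 1, we get

$$Dx_s\le\sum_{e\in E(T)}\ \sum_{j=1}^D\sum_{v\in T_e}q_e(u^{jv}).$$

The function $q_e$ is nonnegative on $C$. So the inner double sum is at most $Dq_e(u)$ by statement 1, and at most $|T_e|\,q_e(u)$ by statement 2. This proves Eq. (5). □

Applying Farkas' lemma to (SN) with $(x,y)$ fixed, we obtain

**Corollary 4.4.** *Given a rational point, one can in polynomial time either find a valid inequality for $\mathrm{ECP}_b$ that it violates, or certify that it satisfies all knapsack tree inequalities.*

The inequality found need not be a tree inequality, so this is consistent with Theorem 3.1.

## 5. Strength of the formulation

We need the tree embedding theorem of Fakcharoenphol et al., 2004, combined with the removal of Steiner nodes by Gupta, 2001.

**Theorem 5.1.** *Let $d$ be a semimetric on $V$ and let $c\ge0$. There is a spanning tree $H$ of $G$ such that*

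$$\sum_{(i,j)\in E}c_{ij}d_H(i,j)\le O(\log p)\sum_{(i,j)\in E}c_{ij}d_{ij},$$

*where $d_H(i,j)$ is the $d$-length of the path from $i$ to $j$ in $H$.*

For $e\in E(H)$, let $\kappa_e$ be the total weight of the pairs whose path uses $e$. The left-hand side above equals $\sum_e\kappa_ed_e$. If an edge set $F$ is deleted from $H$, the pairs that become disconnected have total weight at most $\kappa(F)$.

The rounding on $H$ follows the pattern used for knapsack cover inequalities by Carr et al., 2000. We first remove the nodes that are far from the root. A single inequality then pays for the remaining excess.

**Proposition 5.2.** *Let $T$ be a rooted tree with $b+D$ nodes, $D\ge1$, lengths $\ell_e\ge0$ and costs $\kappa_e\ge0$. Suppose that every node is within distance $1/2$ of the root and that $\sum_e\min(D,|T_e|)\ell_e\ge D$. Then one can delete edges of total cost at most $4\sum_e\kappa_e\ell_e$ so that the component of the root has at most $b$ nodes.*

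**Proof.** Put $\Lambda=\sum_e\ell_e>0$. Draw edges independently with probabilities $\ell_e/\Lambda$ and delete them. Stop when at least $D$ nodes are separated from the root.

Let $A$ be the set of separated nodes before a draw, so $|A|<D$. Define the gain of drawing $e$ as $\min(D,|T_e\setminus A|)$. The sum $\sum_e\ell_e|T_e\cap A|$ is the total distance of the nodes of $A$ from the root, and so it is at most $D/2$. The conditional expected gain is therefore at least

$$\frac1\Lambda\sum_e\ell_e\big(\min(D,|T_e|)-|T_e\cap A|\big)\ge\frac D{2\Lambda}.$$

The gains before the last draw add up to less than $D$, and the last gain is at most $D$. Hence the expected number of draws is at most $4\Lambda$. Each draw has conditional expected cost at most $\sum_e\kappa_e\ell_e/\Lambda$. The expected total cost is thus at most $4\sum_e\kappa_e\ell_e$. □

**Theorem 5.3.** *For all $c\ge0$ and all $s$, the optimum of the rooted $b$-cut problem is at most $O(\log p)$ times the bound obtained by replacing $\mathrm{ECP}_b$ with $R_b$ in Eq. (3). If the support of $c$ is a forest, the factor is at most 6.*

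**Proof.** Let $(x,y)\in R_b$ with $x_s=1$. Put $d_{ij}=x_i+x_j-2y_{ij}$, which is a semimetric by Eqs. (2) and (6). Take $H$ and $\kappa$ as above. Root $H$ at $s$, and give its edges the lengths $\ell_e=q_e\le d_e$.

Choose $\theta$ uniformly in $[0,1/2]$, and let $T$ be the subtree of nodes within distance $\theta$ of $s$. An edge $e$ leaves $T$ with probability at most $2\ell_e$. Fix $\theta$ so that the leaving edges cost at most $2\sum_e\kappa_ed_e$, and delete them.

If $T$ has more than $b$ nodes, Theorem 4.3 allows us to apply Proposition 5.2 to $T$. In either case, the final component $S$ of $s$ is feasible and

$$c(\delta(S))\le6\sum_{e\in E(H)}\kappa_ed_e\le O(\log p)\sum_{e\in E}c_ed_e.$$

If the support of $c$ is a forest, choose instead a tree $H$ containing it. Then $\kappa_e=c_e$. □

The *min-cut clustering problem* with unit node sizes asks for a partition of $V$ into parts of at most $b$ nodes that minimizes the weight between different parts. We relax it as follows. Minimize $\sum_ec_ed_e$ over the semimetrics $d$ for which, for each $s\in V$, there is a point $(x^s,y^s)\in R_b$ with

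$$x^s_s=1,\qquad x^s_i-y^s_{ij}\le d_{ij}\quad\text{for all }i\ne j.\tag{13}$$

This is a linear program of polynomial size. A partition gives a feasible solution, in which $(x^s,y^s)$ describes the part containing $s$.

**Theorem 5.4.** *For $c\ge0$, this relaxation of min-cut clustering has integrality gap $O(\log p)$.*

**Proof.** By Theorem 4.3 and Eq. (13), every rooted tree $T$ with $b+D$ nodes satisfies

$$\sum_e\min(D,|T_e|)\,d_e\ge D.\tag{14}$$

Take $H$ and $\kappa$ for $d$. Let $h(i)$ be the distance in $H$ from a fixed node to $i$, and choose $\theta$ uniformly in $[0,1)$. Delete each edge whose ends have different values of $\lfloor4h(i)+\theta\rfloor$. For some $\theta$ this costs at most $4\sum_e\kappa_ed_e$. Every remaining component has diameter at most $1/2$.

Let $T$ be a component with $b+D>b$ nodes. Root it at a centroid, so that every branch contains at most half of its nodes. By Eq. (14),

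$$D\le\sum_e|T_e|\,d_e\le(b+D)/2.$$

Thus $T$ has at most $2b$ nodes, and every branch has at most $b$. After Proposition 5.2 is applied to $T$, all its pieces have at most $b$ nodes. The components have disjoint edge sets, so the total cost is at most $8\sum_e\kappa_ed_e$. □

## 6. Comparison with symmetric formulations

A *semidefinite formulation of size $m\ge2$* is a set $\{\xi\in\mathcal A\mid A(\xi)\succeq0\}$ together with an affine projection to the $(x,y)$ space. Here $\mathcal A$ is an affine space, and $A$ is an affine map into the symmetric matrices of order $m$. For every feasible clique $S$, the set must contain a point $\xi_S$ that projects to the incidence vector of $S$. The formulation is *linear* if the matrices $A(\xi)$ are diagonal.

We call the formulation *symmetric* if the points $\xi_S$ can be chosen so that, for each permutation $\sigma$ of $V$, there is an orthogonal matrix $P_\sigma$ with

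$$A(\xi_{\sigma S})=P_\sigma A(\xi_S)P_\sigma^{\mathsf T}\quad\text{for all }S.\tag{15}$$

In the linear case we require $P_\sigma$ to be a permutation matrix. This covers symmetry in the sense of Yannakakis, since the points $\xi_S$ can be averaged over the group. It also covers all levels of the Sherali–Adams and Lasserre hierarchies applied to Eqs. (1) and (2).

**Theorem 6.1.** *There is an absolute constant $\gamma$ with the following property. Let $n=\min(b,p-b)$. Give weight 1 to the edges of a path with $b+1$ nodes starting at $s$, and weight 0 to all other edges. The rooted $b$-cut problem then has optimum 1, but a symmetric formulation of size $m$ gives a bound of at most*

1. *$\gamma(\log m)/n$, if it is linear;*
2. *$\gamma(\log m)^2/n$, if it is semidefinite.*

*If its projection satisfies all tree inequalities, then $m\ge2^{\Omega(n)}$ in the first case and $m\ge2^{\Omega(\sqrt n)}$ in the second.*

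The proof uses only permutations that fix $s$. Its reduction from symmetry to low degree follows Yannakakis, 1991, Lee et al., 2014, and Fawzi et al., 2015. We use three known facts.

**Theorem 6.2.**

1. (Dixon and Mortimer, 1996, Section 5.2) *Let $t>8$ and $1\le r\le t/4$. A subgroup of index less than $\binom tr$ in the symmetric group on $t$ points contains all even permutations that fix, pointwise, some set of fewer than $r$ points.*
2. (See Filmus, 2016) *The functions on the $k$-subsets of a $t$-set form a direct sum of pairwise nonisomorphic irreducible modules $M_i$, for $0\le i\le\min(k,t-k)$. The module $M_i$ consists of polynomials of degree at most $i$. Its dimension is $\binom ti-\binom t{i-1}\ge2^{i-1}$.*
3. (Blekherman's decomposition; see Filmus, 2016, and Filmus and Mossel, 2019) *On the subsets $U$ of a $\nu$-set there are polynomials $\chi_i$, of degrees $k_i$, with the following properties. Every polynomial of degree $r\le\nu/2$ agrees with a sum $\sum_{i:\,k_i\le r}\chi_i(U)g_i(|U|)$, where $\deg g_i\le r-k_i$. The average of $\chi_i\chi_{i'}$ over the sets of size $j$ is $(j)_{k_i}(\nu-j)_{k_i}$ if $i=i'$, and 0 otherwise.*

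### 6.1. The fractional point

Define $r$ and $K$ by

$$r=\lfloor\log m\rfloor+1,\quad K=4r\qquad\text{in the linear case},$$

$$r=\lfloor2\log m\rfloor+1,\quad K=17r^2\qquad\text{in the semidefinite case}.$$

Let $L=\lfloor n/(4K)\rfloor$. Until the final step we assume $L\ge16$. Then $n\ge256r$, which ensures the size conditions in Theorem 6.2.

Let $Y$ be the node set of the path. Put $W=V\setminus Y$ and $\nu=|W|$, so that $\nu+1=p-b\ge n$. Choose $K$ disjoint segments of the path, each with $L$ consecutive nodes and none containing $s$.

For $1\le N\le K$, form a random clique as follows. Start from $Y$, remove $N$ uniformly chosen segments, and add a uniformly chosen set of

$$j=LN-1$$

nodes of $W$. This clique contains $s$ and has exactly $b$ nodes. Denote the expectation by $\mathbb E_N$.

Consider a multilinear monomial in $x$ that meets $a$ segments and contains $k$ variables of $W$. Its expectation is

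$$\frac{(K-N)_a}{(K)_a}\cdot\frac{(LN-1)_k}{(\nu)_k}.\tag{16}$$

Hence, if $g$ has degree at most $2r$, then $\mathbb E_Ng$ is a polynomial in $N$ of degree at most $2r$.

Since $K>2r$, there are numbers $\lambda_N$ such that $h(0)=\sum_{N=1}^K\lambda_Nh(N)$ for all polynomials $h$ of degree at most $2r$. Put

$$\mathbb E_0=\sum_{N=1}^K\lambda_N\mathbb E_N.$$

This is a signed measure of total mass 1 on feasible cliques. On polynomials of degree at most $2r$, it is evaluated by setting $N=0$ in Eq. (16). It thus behaves like a clique consisting of the whole path and $-1$ nodes of $W$.

We show that a small positive correction makes this measure feasible. That is, we find numbers $\omega_N\ge0$ such that

$$\Big(\mathbb E_0+\sum_{N=1}^K\omega_N\mathbb E_N\Big)A(\xi_S)\succeq0,\qquad\sum_{N=1}^KN\omega_N\le\frac{32}L.\tag{17}$$

Both cases use the estimate $\sum_{k\ge1}k(8/L)^k\le32/L$. They also use the following bound, which holds for $k\le r$ and $j=LN-1$:

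$$\frac{(\nu-j)_k}{(\nu+1)_k}=\prod_{i=0}^{k-1}\Big(1-\frac{LN}{\nu+1-i}\Big)\ge\Big(1-\frac N{2K}\Big)^k.\tag{18}$$

Indeed, $\nu+1-i\ge n/2\ge2LK$.

### 6.2. Linear formulations

**Proposition 6.3.** *For a symmetric linear formulation, there are numbers $\omega_N\ge0$ satisfying Eq. (17).*

**Proof.** Regard the diagonal entries of $A(\xi_S)$ as functions on the $b$-sets containing $s$. The permutations of $V\setminus\{s\}$ permute these functions. So each function has a stabilizer of index at most $m<\binom{p-1}r$.

An alternating group on at least three points is transitive on the subsets of each size. By Theorem 6.2(1), each entry therefore depends on fewer than $r$ coordinates. Being nonnegative, it is a nonnegative combination of products of at most $r$ factors $x_i$ or $1-x_i$, with distinct indices $i$.

Put $\omega_N=(8/L)^N$. It suffices to show that $\mathbb E_0g+\sum_N\omega_N\mathbb E_Ng\ge0$ for each such product $g$. If $g$ has a factor $1-x_i$ with $i\in Y$, then $\mathbb E_0g=0$ and the claim is clear.

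Otherwise, let $g$ meet $a$ segments. Let it have $k$ factors $x_i$ and $k'$ factors $1-x_i$ with $i\in W$. Then

$$\mathbb E_Ng=\frac{(K-N)_a}{(K)_a}\cdot\frac{(j)_k(\nu-j)_{k'}}{(\nu)_{k+k'}},\qquad\mathbb E_0g=\frac{(-1)^kk!\,(\nu+1)_{k'}}{(\nu)_{k+k'}}.$$

For $k=0$, the second expression is nonnegative. For $k\ge1$, take $N=k$ and $j=Lk-1$. Then

$$\frac{\mathbb E_kg}{|\mathbb E_0g|}=\frac{(K-a)_k}{(K)_k}\binom jk\frac{(\nu-j)_{k'}}{(\nu+1)_{k'}}.$$

The first factor is at least $2^{-k}$, since $a,k\le r=K/4$. The second is at least $(L/2)^k$. By Eq. (18), the third is at least $(1-k/(8r))^r\ge2^{-k}$. Thus $\omega_k\mathbb E_kg\ge|\mathbb E_0g|$. □

### 6.3. Semidefinite formulations

**Proposition 6.4.** *For a symmetric semidefinite formulation, there are numbers $\omega_N\ge0$ satisfying Eq. (17).*

**Proof.** The positive semidefinite square roots $A(\xi_S)^{1/2}$ also satisfy Eq. (15). On the $b$-sets containing $s$, their entries span an invariant space of dimension at most $m^2$. By Theorem 6.2(2), these entries are polynomials of degree at most $r$. Every quadratic form $v^{\mathsf T}A(\xi_S)v$ is therefore a sum of squares of such polynomials. It suffices to find weights with

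$$\mathbb E_0g^2+\sum_N\omega_N\mathbb E_Ng^2\ge0\quad\text{whenever }\deg g\le r.\tag{19}$$

We first bound the cost of extrapolating to $N=0$. Let $h$ have degree at most $2r$, and let $i$ be an integer with $0\le i<r$. Put $\mu=\max_{[i,K]}|h|$. Since $K-i\ge16r^2$, Markov's inequality for polynomials gives

$$|h'|\le\frac{2(2r)^2\mu}{K-i}\le\frac\mu2\quad\text{on }[i,K].$$

Every point of this interval is within distance 1 of one of the integers $i+1,\dots,K$. Hence $\mu\le2\max_{i<N\le K}|h(N)|$. Iterating, we get $|h(0)|\le2^k\max_{k\le N\le K}|h(N)|$ for $1\le k\le r$. By duality, there are numbers $\lambda^k_N$, independent of $h$, such that

$$h(0)=\sum_{N=k}^K\lambda^k_Nh(N),\qquad\sum_{N=k}^K|\lambda^k_N|\le2^k.\tag{20}$$

Now let $\deg g\le r$. Expand $g$ in the variables of $Y$, and apply Theorem 6.2(3) to each coefficient. With $U=S\cap W$, this gives

$$g=\sum_{i:\,k_i\le r}\chi_i(U)\,g_i(x_Y,|U|),\qquad\deg g_i\le r-k_i.$$

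Consequently,

$$\mathbb E_Ng^2=\sum_{k=0}^r(j)_k(\nu-j)_k\,h_k(N),\qquad j=LN-1.\tag{21}$$

Here $h_k(N)$ is the average of $\sum_{i:\,k_i=k}g_i(x_Y,LN-1)^2$ over the choice of the $N$ segments. It is a polynomial of degree at most $2(r-k)$, and it is nonnegative at $N=0,1,\dots,K$. Eq. (21) is an identity between polynomials in $N$. Setting $N=0$ and using Eq. (20), we obtain

$$\mathbb E_0g^2\ \ge\ -\sum_{k=1}^rk!\,(\nu+1)_k\sum_{N=k}^K|\lambda^k_N|\,h_k(N).$$

For $1\le k\le\min(r,N)$, Eq. (18) and the bound $j\ge LN/2$ give

$$\frac{k!\,(\nu+1)_k}{(j)_k(\nu-j)_k}\le\frac{2^k}{\binom jk}\le\Big(\frac{4k}{LN}\Big)^k\le\frac kN\Big(\frac4L\Big)^k.$$

For $N\ge1$, all terms in Eq. (21) are nonnegative, so each is at most $\mathbb E_Ng^2$. Thus Eq. (19) holds with

$$\omega_N=\sum_{k=1}^{\min(r,N)}|\lambda^k_N|\,\frac kN\Big(\frac4L\Big)^k.$$

By Eq. (20), $\sum_NN\omega_N\le\sum_kk(8/L)^k\le32/L$. □

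**Proof of Theorem 6.1.** Every feasible set cuts the path, and its first $b$ nodes cut it once. So the optimum is 1.

Suppose $L\ge16$, and let

$$\tilde\xi=\frac{\mathbb E_0\xi_S+\sum_N\omega_N\mathbb E_N\xi_S}{1+\sum_N\omega_N}.$$

This is an affine combination of points $\xi_S$ with $s\in S$. It lies in $\mathcal A$, and its projection has $x_s=1$. By Eq. (17), it is feasible for the formulation.

The objective is a quadratic polynomial in $x_Y$ that vanishes when all of $Y$ is chosen. Its value under $\mathbb E_0$ is therefore 0. Its value under $\mathbb E_N$ is at most $2N$. Hence its value at $\tilde\xi$ is at most $64/L\le512K/n$.

If $L<16$, then $512K/n>1$, and the same bound is trivial. The definition of $K$ now gives statements 1 and 2.

Finally, direct the path away from $s$. The same computation gives $\sum_eq_e\le32/L$ at $\tilde\xi$. If $L>32$, the tree inequality of the path is violated. So a formulation that implies it must have $K=\Omega(n)$, which gives the bounds on $m$. □

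The proof uses only Eq. (15) and the fact that the objective is affine with value $c(\delta(S))$ at $\xi_S$. For clustering, define symmetric formulations in the same way, with one point for each feasible partition. If $b\ge p/2$, the partitions $\{S,V\setminus S\}$ with $|S|=b$ are feasible, and the path instance again has optimum 1. Combining this with Theorems 5.3 and 5.4, we obtain

**Corollary 6.5.** *Let $p=2b$ and consider nonnegative weights. The rooted $b$-cut problem and the min-cut clustering problem with unit node sizes have linear formulations of polynomial size with integrality gap $O(\log p)$. For either problem, a symmetric formulation with gap at most $\rho$ has size $2^{\Omega(p/\rho)}$ if it is linear, and $2^{\Omega(\sqrt{p/\rho})}$ if it is semidefinite.*

## 7. Concluding remarks

The tree inequalities are hard to separate, yet polynomially many additional variables imply all of them. When $b$ and $p-b$ are both proportional to $p$, such variables cannot be chosen symmetrically. A lower bound against the standard hierarchies therefore need not extend to general formulations once a cardinality constraint is present.

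The formulation (SN) is not meant for computation, since its exponent inherits the very large constant of Theorem 4.1. Finding a version with a small exponent is the main practical question. Two other limits should be noted. Our separation concerns relaxations, and it does not compare exact descriptions of one polytope. Also, the rounding in Section 5 handles the bound $|S|\le b$, and it does not cover the equality constraint of minimum bisection.
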